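# Lower Bounds and Smaller Formulations for the Hop Inequalities of the Steiner Tree Problem with Revenues, Budget and Hop Constraints

Claude

*Autonomous unpublished manuscript*

On a graph with $n$ vertices and $m$ edges, a hop limit $h$ can be imposed by one inequality for each path that is too long, or by the Garcia-Gouveia model, which has $O(hm)$ constraints and implies a lifted form of these inequalities. This article asks how small a linear relaxation of comparable strength can be, if it may use arbitrary auxiliary variables but must admit every tree that respects the hop limit. In the worst case, $\Omega(hm)$ inequalities are needed to imply the lifted inequalities when $4\le h\le\sqrt n$, and to dominate the Garcia-Gouveia model when $4\le h\le\min\{\sqrt m,n/3\}$. Both bounds hold on complete graphs and on some sparse graphs. If the lifted inequalities are required only within a factor $1+\varepsilon\le2$, then $\min\{h,\varepsilon^{-2}\}$ inequalities per edge are sufficient, and on some sparse graphs necessary, up to factors polylogarithmic in $h$. The unlifted inequalities are implied exactly by a formulation with $O(n^2h^{4/5})$ variables and constraints.

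**Keywords:** Steiner tree problem; hop constraints; extended formulations; nonnegative rank; lower bounds

## 1. INTRODUCTION

In many network design problems, every customer must be reached from a central site through a small number of links. Let $G=(V,E)$ be a connected graph with $V=\{1,\dots,n\}$ and $m$ edges, with costs on the edges and revenues on the vertices. The *Steiner Tree Problem with Revenues, Budget and Hop Constraints* (STPRBH) asks for a tree of largest revenue that is rooted at vertex 1, costs no more than a given budget, and has depth at most $h$.

The problem is due to Costa et al. [4], who tested two ways of expressing the hop limit. The first uses a *hop inequality* for each path of $h+1$ arcs leaving the root. The second, called GG-Hop, uses the position variables of Garcia [9] and Gouveia [10] and has $O(hm)$ constraints. GG-Hop performed best for small $h$ and lost its advantage as $h$ grew, which these authors attributed to its size. They also suggested a theoretical comparison of GG-Hop with the hop and connectivity inequalities. This leads to the question studied here: is the factor $h$ in the size of GG-Hop necessary?

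Later work has produced stronger models and models with fewer variables. Gouveia et al. [11] use cuts in a layered graph. Sinnl and Ljubić [21] and Jabrayilov and Mutzel [15] attach the position index to vertices, but their models retain a linking inequality for each arc and position. Jabrayilov [14] compares these two node-based models and derives walk inequalities from the second. Fortz et al. [8] show that an arc-based relaxation implies a general node-based one. These comparisons concern particular models and do not exclude a smaller model in other variables.

Lower bounds for arbitrary variables rest on the work of Yannakakis [22], extended to relaxations by Braun et al. [3]. Examples are the exponential bounds of Fiorini et al. [7] and the superquadratic bound of Pelleriti and Pokutta [20] for the spanning tree polytope. The product $hm$ appears in lower bounds for hop-bounded shortest paths, in restricted models of computation [16] and under fine-grained complexity hypotheses [19]. We know of no earlier superlinear lower bound for a relaxation that is only required to match GG-Hop. Nor do we know of an earlier formulation with $o(hn^2)$ constraints that implies the hop inequalities on complete graphs.

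We consider formulations that admit every tree of depth at most $h$, and we obtain three results.

First, GG-Hop implies a natural lifting of the hop inequalities. At every density $m\ge5n/4$, and for $4\le h\le\sqrt n$, there are graphs on which any formulation implying this lifting has $\Omega(hm)$ inequalities. For formulations that dominate GG-Hop, the range extends to $h\le\min\{\sqrt m,n/3\}$.

Second, the factor $h$ can be replaced by $O(\varepsilon^{-2}\log^2h)$ if a relative error $\varepsilon\le1$ is accepted in the lifted inequalities. On some sparse graphs with $n\ge4h^2$, the better of this model and GG-Hop has optimal size up to a factor $O(\log^2h)$.

Third, the original hop inequalities are implied exactly by $O(n^2h^{4/5})$ constraints. On complete graphs with $h\le\sqrt n$, the lifting therefore raises the necessary size by a power of $h$.

Section 2 describes the formulations, Section 3 proves the lower bounds, and Section 4 contains conclusions and open questions.

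## 2. FORMULATIONS

Let $A$ contain both orientations of every edge, except arcs entering the root. An *$h$-tree* is an arborescence rooted at 1, not necessarily spanning, of depth at most $h$. Its incidence vector $(x,y)$ has a component $x_{ij}$ for each arc and a component $y_i$ for each vertex.

A *formulation* is a finite system of linear equations and inequalities in $x$, $y$ and any auxiliary variables, such that the incidence vector of every $h$-tree extends to a solution. All variables are continuous. The *size* of a formulation is its number of inequalities, including bounds on variables. It *implies* an inequality if all its solutions satisfy that inequality. It *dominates* another formulation if its projection onto $(x,y)$ is contained in that of the other.

The budget takes one further constraint and is omitted. Our lower bounds thus concern instances whose budget excludes no tree, one of the scenarios tested in [4]. Adding the $O(m)$ Miller-Tucker-Zemlin (MTZ) constraints of [4] to any formulation gives an exact model once $x$ and $y$ are declared binary.

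We write $[\,\cdot\,]$ for the 0–1 value of a statement.

### 2.1. Hop Inequalities and Their Lifting

Let $\mathcal P_h$ be the set of simple paths $P=(i_0=1,i_1,\dots,i_{h+1})$. Write $e_t=(i_{t-1},i_t)$ and

$$D_P=\sum_{t=1}^{h}(y_{i_t}-x_{e_t}).$$

For an $h$-tree, $D_P$ counts the inner vertices of $P$ that the tree enters by an arc different from the one used by $P$. We study three families of inequalities:

$$\sum_{t=1}^{h+1}x_{e_t}\le h,\qquad P\in\mathcal P_h,\tag{1}$$

$$x_{e_{h+1}}\le D_P,\qquad P\in\mathcal P_h,\tag{2}$$

$$x_{e_{h+1}}\le(1+\varepsilon)D_P,\qquad P\in\mathcal P_h.\tag{3}$$

The hop inequalities (1) are constraints (13) of [4]; see also [5]. The *lifted inequalities* (2) arise from (1) by replacing $h$ with $\sum_{t=1}^hy_{i_t}$, in the same way that generalized subtour elimination constraints arise from the classical ones. Inequalities (3) approximate (2). Together with $x,y\le1$, they imply that no inequality (1) is violated by more than $\varepsilon$.

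### 2.2. Garcia-Gouveia Hop Formulation

It is convenient to let positions be residues modulo an integer $q\ge2$. For $p\in\mathbb Z_q$, the variable $x^{q,p}_{ij}$ indicates that $(i,j)$ is in the tree and that the depth of $j$ is congruent to $p$. With $y_1=1$, consider the constraints

$$\sum_{\ell\mid(\ell,i)\in A}x_{\ell i}=y_i\le1,\qquad i\in V\setminus\{1\},\tag{4}$$

$$x_{ij}=\sum_{p\in\mathbb Z_q}x^{q,p}_{ij},\qquad(i,j)\in A,\tag{5}$$

$$x^{q,p}_{ij}\le\sum_{\ell\mid(\ell,i)\in A,\ \ell\ne j}x^{q,p-1}_{\ell i},\qquad(i,j)\in A,\ i\ne1,\ p\in\mathbb Z_q,\tag{6}$$

$$x^{q,p}_{1j}=0,\qquad(1,j)\in A,\ p\ne1,\tag{7}$$

$$x^{q,p}_{ij}\ge0,\qquad(i,j)\in A,\ p\in\mathbb Z_q.\tag{8}$$

The linear relaxation of GG-Hop is (4)–(8) with $q=h+1$ and all $x^{q,0}_{ij}$ fixed to zero. Its size is $O(hm)$. The version in [4] also fixes some variables at vertices of zero revenue, which has no effect when all revenues are positive.

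**Proposition 1.** *For every $q\ge2$ and $P\in\mathcal P_h$, constraints (4)–(8) imply*

$$x_{e_{h+1}}-x^{q,h+1}_{e_{h+1}}\le D_P.$$

**Proof.** Put $\alpha_t=x_{e_t}-x^{q,t}_{e_t}$. By (5) and (7), $\alpha_1=0$. For $1\le t\le h$, summing (6) for $e_{t+1}$ over all residues other than $t+1$ gives

$$\alpha_{t+1}\le\sum_{p\not\equiv t}\ \sum_{\ell\mid(\ell,i_t)\in A}x^{q,p}_{\ell i_t}\le y_{i_t}-x^{q,t}_{e_t}=(y_{i_t}-x_{e_t})+\alpha_t.$$

Adding these inequalities yields $\alpha_{h+1}\le D_P$. ■

**Proposition 2.** *The GG-Hop formulation implies (2), and hence (1).*

**Proof.** Take $q=h+1$ in Proposition 1. The subtracted variable is zero, which gives (2). Since $y\le1$, (1) follows. ■

In particular, adding the hop inequalities to GG-Hop, as was tried in [4], never improves its linear programming bound.

### 2.3. Modular Hop Formulation

We now replace the single large modulus by several small primes. Comparing integers through their residues is a standard device, and Heule [13] has used it to encode positions in satisfiability models for Hamiltonian cycles. In a linear relaxation, the moduli must also be coupled by a linear constraint.

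Let $h\ge2$ and $0<\varepsilon\le1$. Let $\Pi$ be the shortest initial segment of the primes for which

$$\theta:=\sum_{q\in\Pi}\ln q\ge(1+1/\varepsilon)\ln h.$$

**Modular Hop (Mod-Hop) formulation**

Constraints (4), constraints (5)–(8) for every $q\in\Pi$, and

$$\sum_{q\in\Pi}(\ln q)\,x^{q,h+1}_{ij}\le(\ln h)\,x_{ij},\qquad(i,j)\in A.\tag{9}$$

**Proposition 3.** *For $h\ge2$ and $0<\varepsilon\le1$, Mod-Hop is a formulation that implies (3). It has $O\big(m\,\varepsilon^{-2}\log^2h/\log(2/\varepsilon)\big)$ variables and constraints.*

**Proof.** For an $h$-tree, give the variables their intended values. Then (4)–(8) hold, and (9) holds for arcs outside the tree. If a tree arc enters a vertex of depth $p$, the primes contributing to (9) divide $h+1-p\in\{1,\dots,h\}$. Their product is at most $h$, so (9) holds for this arc too.

Now take any solution. Multiply the inequality of Proposition 1 by $\ln q$, sum over $q\in\Pi$, and apply (9). This gives $(\theta-\ln h)x_{e_{h+1}}\le\theta D_P$. Since $\theta-\ln h\ge\theta/(1+\varepsilon)$, we obtain (3).

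By Chebyshev's estimates [12], there are $O(Q/\log Q)$ primes up to $Q$, and their logarithms sum to $\Omega(Q)$. Hence all primes of $\Pi$ are at most $Q=C\varepsilon^{-1}\ln h$, for an absolute constant $C\ge3$. The number of variables and constraints per arc is $O(\sum_{q\in\Pi}q)=O(Q^2/\log Q)$, and $Q\ge2/\varepsilon$. ■

### 2.4. Box Formulation

We next enforce (1) without error. Let $H=\{0,\dots,h\}$, and let the variable $y_i^p$ indicate that vertex $i$ has depth $p$. Fix $y_1^0=1$, $y_j^{h+1}=0$ for all $j$, and $x_{ij}=0$ for $(i,j)\notin A$. Define

$$f(i,j,p)=1-x_{ij}-y_i^p+y_j^{p+1},\qquad(i,j,p)\in V\times V\times H.$$

The inequalities $f\ge0$ are the linking constraints of the assignment model [14, 21]. They imply (1), as is seen by summing $f(i_{t-1},i_t,t-1)$ over $t=1,\dots,h+1$. There are about $hn^2$ of them.

To use fewer inequalities, we choose a family $\mathcal B$ of subsets of $V\times V\times H$, called *boxes*, and require $f$ to be a nonnegative combination of their indicator functions.

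**Box formulation**

$$f(i,j,p)=\sum_{\beta\in\mathcal B\mid(i,j,p)\in\beta}w_\beta,\qquad(i,j,p)\in V\times V\times H,\tag{10}$$

$$w_\beta\ge0,\qquad\beta\in\mathcal B.\tag{11}$$

This system implies (1) for any $\mathcal B$. The task is to find a small family for which it admits every $h$-tree. We use perfect hashing, applied to extended formulations by Kaibel et al. [17], and the superimposed codes of Kautz and Singleton [18].

**Proposition 4.** *For every graph and every $1\le h\le n$, some formulation with $O(n^2h^{4/5})$ variables and constraints implies (1).*

**Proof.** Let $g=\lfloor h^{1/5}\rfloor$. We prepare three families of sets.

*Groups.* Partition $V$ into at most $2n/g$ groups of at most $g$ vertices.

*Classes.* Partition $V$ into at most $2n/g^2$ classes of at most $g^2$ vertices, and permute the vertices uniformly at random. A given set of $g$ vertices has two members in one class with probability at most

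$$\binom g2\frac{g^2}{n}<n^{-1/5}.$$

There are at most $n^g$ such sets. By the union bound, there exist $5g$ partitions such that every set of at most $g$ vertices has its members in distinct classes of one of them. Let $\mathcal S$ be the family of all their classes, so that $|\mathcal S|\le10n/g$.

*Sets of depths.* Choose a prime $q$ with $4g^2\le q\le8g^2$. Since $q^3\ge(g+1)^5\ge h+1$, we can assign distinct polynomials $\varphi_p$ of degree at most two over $\mathbb F_q$ to the depths $p\in H$. Let $\mathcal L$ consist of the $q^2$ sets $\{p:\varphi_p(\xi)=\eta\}$ with $\xi,\eta\in\mathbb F_q$. Two of the polynomials agree in at most two points, and $2g^2<q$. Hence, given a depth and at most $g^2$ other depths, some member of $\mathcal L$ contains the first and none of the others.

The boxes are of three types, where $i,j\in V$ and $p\in H$:

1. $\{i\}\times\Gamma\times\{p\}$, for a group $\Gamma$;
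2. $S\times\{j\}\times\{p\}$, for $S\in\mathcal S$;
3. $\{i\}\times\{j\}\times L$ and $\{i\}\times\{j\}\times(H\setminus L)$, for $L\in\mathcal L$.

Their number is $O(n^2h/g+n^2g^4)=O(n^2h^{4/5})$.

Fix an $h$-tree, give $x$ and the $y_i^p$ their intended values, and let $X=\{(i,p):y_i^p=1\}$. It suffices to decompose $f$ on $V\times\Gamma\times H$ for each group $\Gamma$.

The vertices of $\Gamma$ have at most $g$ parents in the tree. Choose a partition that puts these parents in distinct classes. For such a parent $u$, let $S_u$ be its class and $p_u$ its depth. Choose $L_u\in\mathcal L$ that contains $p_u$ and no other depth occurring in $S_u$. Define

$$Z_u=\big(S_u\times(L_u\setminus\{p_u\})\big)\cup\big(\{u\}\times(H\setminus L_u)\big).$$

The sets $Z_u$ are pairwise disjoint, because the classes $S_u$ are. By the choice of $L_u$, they are also disjoint from $X$. Let $Z$ be their union. For $j\in\Gamma$, write

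$$f(i,j,p)=\big(1-\mathbf 1_X(i,p)-\mathbf 1_Z(i,p)\big)+\big(\mathbf 1_Z(i,p)-x_{ij}+y_j^{p+1}\big).$$

The first term is 0–1 valued and does not depend on $j\in\Gamma$. It is therefore a sum of indicators of boxes of type 1.

For the second term, fix $j$. Each $Z_u$, with $j$ inserted as middle coordinate, is a disjoint union of boxes of types 2 and 3. If $j$ has no parent, then $x_{ij}=y_j^{p+1}=0$ throughout and we are done. If $j$ has parent $u$, we combine the last two summands with $\mathbf 1_{Z_u}$:

$$\mathbf 1_{Z_u}-\mathbf 1_{\{u\}\times H}+\mathbf 1_{V\times\{p_u\}}=\mathbf 1_{(S_u\setminus\{u\})\times L_u}+\mathbf 1_{(V\setminus S_u)\times\{p_u\}}.$$

The first set on the right splits into boxes of type 3. The second splits into boxes of type 2, since $V\setminus S_u$ is a union of classes of the chosen partition. Thus every $h$-tree extends to a solution of (10)–(11).

Finally, the system has $O(n^2h^{4/5})$ variables. After linearly dependent equations are deleted from (10), at most that many remain. ■

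## 3. LOWER BOUNDS

All lower bounds follow the same plan. A small formulation decomposes a matrix of slacks into few nonnegative matrices of rank one. The zeros of the matrix show that each of these can serve only a bounded number of vertices. A rank computation then shows that each vertex needs many of them.

### 3.1. Slack Matrices and Instances

By a *term* we mean a nonnegative matrix of rank at most one. If a term is positive at two entries, it is also positive at the entry formed by the row of the first and the column of the second. The following fact is standard [3, 22].

**Proposition 5.** *Suppose that a linear system with $r$ inequalities implies the affine inequalities $F_\lambda(x,y)\ge0$, and that every tree of a nonempty family $\mathcal T$ extends to a solution. Then the slack matrix $(F_\lambda(T))_{\lambda,\,T\in\mathcal T}$ is a sum of $r+1$ terms.*

**Proof.** By Farkas' lemma, each $F_\lambda$ agrees on the solution set with a nonnegative combination of the $r$ slacks and the constant 1. Evaluate these identities at one solution for each tree. ■

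Our instances share a common core. Let $2\le k\le h-2$ and $d=h-k-3$. Take a path of $h-3$ edges starting at the root, called the *spine*. Denote its last $k$ vertices by $s_1,\dots,s_k$, so that $s_a$ is $d+a$ edges from the root along the spine. Add two sets $U$ and $W$ of new vertices. Join every $s_a$ to every vertex of $U$, and every vertex of $U$ to every vertex of $W$.

A *tail* is a path on $k+1$ new vertices. We complete the core in three ways.

- In $G_1$, $|U|=|W|=N$. There are $k$ tails, and the first vertex of each is joined to all of $W$.
- In $G_2$, $|U|=k$ and $|W|=N$. Each $v\in W$ has its own tail, whose first vertex is joined to $v$.
- In $G_3$, $|U|=|W|=N$. There is a new path $(z_1,\dots,z_k)$, and every $z_a$ is joined to all of $W$.

In $G_1$ or $G_2$, consider the path that follows the spine to $s_a$, visits $u\in U$ and $v\in W$, and then traverses a tail $\tau$ adjacent to $v$. It has $h+a$ arcs. Let $P(u,v,\tau,a)\in\mathcal P_h$ consist of its first $h+1$ arcs, and let the $h$-tree $T(u,v,\tau,a)$ consist of its first $h$ arcs. They end at the vertices of $\tau$ numbered $k+2-a$ and $k+1-a$, respectively.

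Compare $P=P(u,v,\tau,a)$ with $T=T(u',v',\tau',a')$. The only inner vertices of $P$ that $T$ can enter by a different arc are $u$, $v$ and the first vertex of $\tau$. The last arc of $P$ lies in $T$ exactly when $\tau=\tau'$ and $a>a'$. Hence the slack of (3), divided by $1+\varepsilon$, is

$$M=[u=u'][a\ne a']+[v=v'][u\ne u']+[\tau=\tau'][v\ne v']-\frac{[\tau=\tau'][a>a']}{1+\varepsilon}.\tag{12}$$

The same slack matrix occurs in every graph containing the instance as a rooted subgraph. Below, $J$ is an all-ones matrix and $I$ an identity matrix.

### 3.2. Lifted Inequalities

**Proposition 6.** *Let $n\ge64$, $5n/4\le m\le\binom n2$ and $4\le h\le n/3$. Put $N=\lfloor\sqrt m/4\rfloor$ and $k=\min\{h-2,\lfloor\sqrt n/4\rfloor\}$. There is a connected graph with $n$ vertices and $m$ edges on which every formulation implying (2) has size at least*

$$\frac{(k-1)N^2}{12}-1=\Omega\big(m\min\{h,\sqrt n\}\big).$$

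**Proof.** We have $2\le k\le N$. The graph $G_1$ has $h-2+2N+k(k+1)\le n$ vertices, and it becomes a forest after the removal of at most $N^2+2kN\le3N^2$ edges. Attach leaves until there are $n$ vertices. There are then fewer than $n+3N^2\le4m/5+3m/16<m$ edges. Add arbitrary edges to reach $m$.

Let a formulation of size $r$ imply (2). By Proposition 5, the matrix (12) with $\varepsilon=0$ is a sum of $r+1$ terms. Say that a term *serves* $v\in W$ if it is positive at an entry whose row and column both use $v$ and satisfy $u\ne u'$ and $\tau\ne\tau'$.

*A term serves at most six vertices.* Suppose it serves distinct vertices $v_1,\dots,v_\nu$. For each $i$, choose an entry showing that it serves $v_i$, and let $X_i=\{u_i,\tau_i\}$ and $Y_i=\{u_i',\tau_i'\}$ be the data of its row and column. Then $X_i\cap Y_i=\emptyset$. For $i\ne j$, the term is positive in the row of entry $i$ and the column of entry $j$. Since $v_i\ne v_j$, equation (12) forces $u_i=u_j'$ or $\tau_i=\tau_j'$. Thus $X_i\cap Y_j\ne\emptyset$.

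The bound $\nu\le6$ is now a case of the theorem of Bollobás [2], whose usual proof is as follows. Order all elements at random. The event that all of $X_i$ precedes all of $Y_i$ has probability $1/6$. The events for $i$ and $j$ are incompatible, since they order an element of $X_i\cap Y_j$ and an element of $X_j\cap Y_i$ in opposite ways.

*Each vertex is served by at least $(k-1)N/2$ terms.* Fix $v$, and let $r_v$ be the number of terms serving it. Let $Q$ be their sum, restricted to the rows and columns that use $v$. Then $\operatorname{rank}Q\le r_v$, and $0\le Q\le M$ on these entries. Divide $Q$ into $N\times N$ blocks, indexed by $(\tau,a)$ and $(\tau',a')$. Two kinds of blocks are determined.

- If $\tau=\tau'$ and $a>a'$, the block of $M$ is zero, and so is that of $Q$.
- If $\tau\ne\tau'$ and $a=a'$, the block of $M$ is $K=J-I$. Every term that is nonzero on this block serves $v$, so the block of $Q$ is also $K$.

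Let $B_{\tau a}$ be the diagonal block of $Q$ indexed by $(\tau,a)$. For fixed $\tau=\tau'$, the submatrix of $Q$ is block triangular. Therefore

$$\sum_{a}\operatorname{rank}B_{\tau a}\le r_v.\tag{13}$$

For fixed $a=a'$, subtract from the submatrix of $Q$ the matrix all of whose blocks equal $K$. That matrix has rank at most $N$, and the difference is block diagonal. Therefore

$$\sum_{\tau}\operatorname{rank}(B_{\tau a}-K)\le r_v+N.\tag{14}$$

Since $N\ge2$, the matrix $K$ is nonsingular, so $\operatorname{rank}B_{\tau a}+\operatorname{rank}(B_{\tau a}-K)\ge N$. Summing (13) over the $k$ tails and (14) over the $k$ values of $a$ gives

$$k^2N\le k(2r_v+N).$$

Hence $r_v\ge(k-1)N/2$, and $6(r+1)\ge\sum_vr_v\ge(k-1)N^2/2$. ■

### 3.3. Approximate Lifted Inequalities

When $\varepsilon>0$, the zero blocks used in (13) are lost, and we need a rank bound that survives perturbation. For $k\ge2$ and $\varepsilon\ge0$, let $R(k,\varepsilon)$ be the least rank of a $k\times k$ matrix that has entries in $[0,1]$, zeros on the diagonal, and entries at least $1/(1+\varepsilon)$ below the diagonal. The next proposition is a triangular relative of the rank bounds for perturbed identity matrices discussed by Alon [1].

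**Proposition 7.** *For $k\ge2$, the following hold.*

*(a) $R(k,0)\ge k-1$.*

*(b) $R(k,\varepsilon)\ge\log k/\log(3+2\varepsilon)$.*

*(c) $R(k,\varepsilon)\ge q/(2\log_2q)-1$ for every integer $q$ with $2\le q\le k$ and $4\varepsilon^2q\le1$.*

**Proof.** Let $C$ be a matrix as in the definition, of rank $R$.

(a) If $\varepsilon=0$, then $J-C$ is triangular with unit diagonal. Its rank $k$ is at most $R+1$.

(b) The $k$ rows of $C$ lie in the unit ball of the maximum norm, in a space of dimension $R$. Rows $a>a'$ differ by at least $1/(1+\varepsilon)$ in column $a'$. Within this space, the open balls of radius $\eta=1/(2+2\varepsilon)$ around the rows are therefore disjoint, and they lie in the ball of radius $1+\eta$. Comparing volumes gives $k\le(1+1/\eta)^R=(3+2\varepsilon)^R$.

(c) Write the leading $q\times q$ submatrix of $J-C$ as $Y+\Delta$, where $Y$ is upper triangular with unit diagonal and $\Delta$ is strictly lower triangular. The entries of $\Delta$ lie in $[0,\varepsilon]$, so its squared Frobenius norm is at most $\varepsilon^2q^2/2\le q/8$.

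Let $\rho\le R+1$ be the rank of $Y+\Delta$. If $\rho>q/2$, the claim holds. Otherwise, let $\sigma_1\ge\dots\ge\sigma_q$ be the singular values of $Y$. By the Eckart-Young theorem [6], the squared Frobenius distance from $Y$ to any matrix of rank $\rho$ is at least $\sum_{i>\rho}\sigma_i^2$. Thus

$$\sum_{i>\rho}\sigma_i^2\le\frac q8\le\frac{q-\rho}{4}.$$

The inequality of arithmetic and geometric means gives $\prod_{i>\rho}\sigma_i^2\le4^{-(q-\rho)}\le2^{-q}$. Also $\sigma_1\le q$, because the entries of $Y$ lie in $[0,1]$. Consequently $1=(\det Y)^2\le q^{2\rho}2^{-q}$, and $\rho\ge q/(2\log_2q)$. ■

**Proposition 8.** *Let $M$ be a nonnegative matrix whose rows $(i,j,a)$ and columns $(i',j',a')$ range over $\{1,\dots,N_1\}\times\{1,\dots,N_2\}\times\{1,\dots,k\}$. Suppose that*

*(i) $M=0$ if $i\ne i'$ and $j\ne j'$;*

*(ii) $M=[a\ne a']$ if $i=i'$ and $j\ne j'$;*

*(iii) $M=[a\ne a']-[a>a']/(1+\varepsilon)$ if $i=i'$ and $j=j'$.*

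*Then every decomposition of $M$ into terms has at least $N_1\big(N_2R(k,\varepsilon)-k\big)/2$ terms.*

**Proof.** Say that a term serves $i$ if it is positive at an entry of type (ii) with first index $i$. Suppose a term serves three distinct indices, at entries whose second indices are $j_\ell\ne j'_\ell$ for $\ell=1,2,3$. By (i), $j_\ell=j'_{\ell'}$ whenever $\ell\ne\ell'$. Then $j_2=j_3'=j_1=j_2'$, a contradiction. Each term thus serves at most two indices.

Fix $i$. Let $Q$ be the sum of the $r_i$ terms serving $i$, restricted to the rows and columns with first index $i$. Divide $Q$ into $k\times k$ blocks indexed by $j$ and $j'$. By (ii), every off-diagonal block equals $K=J-I$. By (iii), each diagonal block $B_j$ satisfies

$$0\le B_j(a,a')\le[a\ne a']-\frac{[a>a']}{1+\varepsilon}.$$

Hence $K-B_j$ meets the conditions in the definition of $R(k,\varepsilon)$. Subtracting $Q$ from the matrix all of whose blocks equal $K$ leaves a block diagonal matrix, so

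$$r_i+k\ge\sum_j\operatorname{rank}(K-B_j)\ge N_2R(k,\varepsilon).$$

Summing over $i$ counts each term at most twice. ■

**Proposition 9.** *Let $h\ge4$ and $n\ge4h^2$. There is a connected graph with $n$ vertices and $m=2n$ edges on which, for every $\varepsilon>0$, every formulation implying (3) has size at least $nR(h-2,\varepsilon)/32-1$. For $\varepsilon\le1$ and $\mu=\min\{h,\varepsilon^{-2}\}$, this is*

$$\Omega\left(m\left(\log h+\frac{\mu}{\log(2\mu)}\right)\right).$$

**Proof.** Take $G_2$ with $k=h-2$ and $N=\lfloor n/(2h)\rfloor\ge2k$. It has $2k+Nh\le n$ vertices, and it becomes a forest after the removal of $k^2+kN\le3n/4$ edges. Add leaves and then edges to obtain $n$ vertices and $2n$ edges.

In $G_2$ we have $\tau=\tau'$ exactly when $v=v'$. The matrix (12) therefore satisfies the conditions of Proposition 8, with $i=u$ and $j=v$. Let $R=R(k,\varepsilon)\ge1$. By Proposition 5, a formulation of size $r$ that implies (3) satisfies

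$$r+1\ge\frac{k(NR-k)}2\ge\frac{kNR}4\ge\frac{nR}{32},$$

since $k\ge h/2$ and $N\ge n/(4h)$. The last assertion follows from Proposition 7(b) and, when $\mu\ge8$, from Proposition 7(c) with $q=\lfloor\mu/4\rfloor$. ■

Proposition 7(b) applies to every fixed $\varepsilon$, however large. No strengthening of the MTZ model that keeps its size $O(m)$ can therefore approximate the lifted inequalities within a constant factor for all graphs and hop limits.

### 3.4. Formulations That Dominate GG-Hop

By Propositions 2 and 6, GG-Hop has optimal size for its strength when $h\le\sqrt n$. On denser graphs this range can be extended, because GG-Hop implies further inequalities that allow all trees to share one final path.

**Proposition 10.** *Let $n\ge64$, $5n/4\le m\le\binom n2$ and $4\le h\le n/3$. Put $N=\lfloor\sqrt m/4\rfloor$ and $k=\min\{h-2,N\}$. There is a connected graph with $n$ vertices and $m$ edges on which every formulation dominating GG-Hop has size at least*

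$$\frac{(k-1)N(N-2)}2-1=\Omega\big(m\min\{h,\sqrt m\}\big).$$

**Proof.** The graph $G_3$ has $h-2+2N+k\le n$ vertices. Extend it to $n$ vertices and $m$ edges as in the proof of Proposition 6. Let $T(u,v,a)$ be the path that follows the spine to $s_a$ and continues through $u,v,z_a,\dots,z_k$. It has exactly $h$ arcs.

Take a formulation of size $r$ that dominates GG-Hop. Add the equations $x_e=0$ for all arcs lying on none of the paths $T(u,v,a)$, and the equations

$$x_{z_cz_{c+1}}=y_{z_c},\qquad c=1,\dots,k-1.\tag{15}$$

The number of inequalities is unchanged, and every $T(u,v,a)$ still extends to a solution. We claim that the resulting system implies

$$x_{vz_a}\le(y_v-x_{uv})+\sum_{c\le a}x_{s_cu},\qquad u\in U,\ v\in W,\ 1\le a\le k.\tag{16}$$

Indeed, the vector $(x,y)$ of any solution extends to a solution of GG-Hop. Write $x_{ij}^p$ for its position variables, with $x_{ij}^{h+1}=0$, and put $y_i^p=\sum_\ell x_{\ell i}^p$.

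By (6), $x^{p+1}_{z_cz_{c+1}}\le y^p_{z_c}$ for $p=1,\dots,h$. By (15), the two sides have the same sum over $p$, so equality holds throughout. A positive value of $y^p_{z_a}$ therefore propagates to position $p+k-a$ at $z_k$. Hence $y_{z_a}^p=0$ for $p>h-k+a=d+a+3$. Two further applications of (6) give

$$x_{vz_a}\le\sum_{p\le d+a+2}y_v^p\le(y_v-x_{uv})+\sum_{p\le d+a+2}x_{uv}^p\le(y_v-x_{uv})+\sum_{p\le d+a+1}y_u^p.$$

The vertices of the spine can be entered only along the spine. By induction from the root, each arc $(s_c,u)$ has all its value in position $d+c+1$. The last sum is thus $\sum_{c\le a}x_{s_cu}$, which proves (16).

The slack of (16) at $T(u',v',a')$ is

$$[v=v'][u\ne u']+[u=u'][a'\le a]-[v=v'][a=a'].$$

It is zero if $v\ne v'$ and $u\ne u'$. It equals $[a\ne a']$ if $v=v'$ and $u\ne u'$, and $[a'<a]$ if $v=v'$ and $u=u'$. After the order of $1,\dots,k$ is reversed, Proposition 8 applies with $i=v$, $j=u$ and $\varepsilon=0$. Propositions 5 and 7(a) then give

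$$r+1\ge\frac{N\big(N(k-1)-k\big)}2\ge\frac{(k-1)N(N-2)}2.\qquad■$$

### 3.5. Summary of the Bounds

Table 1 collects the results. The upper bounds hold on every connected graph. The lower bounds hold for $h\ge4$ on suitable graphs with the stated parameters, and in the first two rows these include the complete graphs. In the third row, $0<\varepsilon\le1$ and $\mu=\min\{h,\varepsilon^{-2}\}$, and the upper bound is attained by the smaller of Mod-Hop and GG-Hop.

TABLE 1. Size of formulations.

| Requirement | Upper bound | Lower bound | Range of the lower bound |
|---|---|---|---|
| Dominate GG-Hop | $O(hm)$ | $\Omega(hm)$ | $m\ge5n/4$, $h\le\min\{\sqrt m,n/3\}$ |
| Imply (2) | $O(hm)$ | $\Omega(hm)$ | $m\ge5n/4$, $h\le\sqrt n$ |
| Imply (3) | $O\big(m\mu\log^2h/\log(2\mu)\big)$ | $\Omega\big(m\log h+m\mu/\log(2\mu)\big)$ | $m=2n$, $h\le\sqrt n/2$ |
| Imply (1) | $O(\min\{hm,n^2h^{4/5}\})$ | none proved | |

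## 4. CONCLUSIONS

In the ranges of Table 1, no choice of variables gives the strength of the Garcia-Gouveia model with asymptotically fewer inequalities on all graphs. For $h\le\sqrt n$, the lifted hop inequalities alone force its size. Smaller models exist once this requirement is weakened. A fixed relative error costs only polylogarithmically many inequalities per edge, and on the sparse graphs of Proposition 9 an error of order $h^{-1/2}$ is the point at which polynomial savings disappear. The unlifted inequalities are cheaper even without error: on the complete graph with $h=\lfloor\sqrt n\rfloor$ they are implied by $O(n^{12/5})$ inequalities, whereas their lifting needs $\Theta(n^{5/2})$.

The lower bounds concern formulations written out in full that admit every $h$-tree. They do not cover cuts generated for one objective function, or preprocessing that discards feasible trees. The constructions are asymptotic and have not been tested. For $h=25$ and $\varepsilon=1$, for example, Mod-Hop has 28 residue variables per arc and gives no saving.

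We do not know whether $\Omega(hm)$ inequalities remain necessary for (2) when $h$ is much larger than $\sqrt n$. We also have no superlinear lower bound for (1), and the exponent $4/5$ in Proposition 4 may not be best possible.
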